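\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\let\epsilon\varepsilon
\let\emptyset\varnothing
\def\x{{\mathbf{x}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Clustering processes by independence\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independence clustering asks for the finest partition of $N$ time series into mutually independent groups. Ryabko (2017) solved it for stationary ergodic data and a known number $k$ of clusters using $O(N^{2k})$ estimates of mutual information, and left the complexity of the problem open. We show that $O(N\log N)$ estimates suffice for every $k$. The algorithm is strongly consistent whenever the data are jointly stationary ergodic, and its running time is nearly linear in the size of the input. Where independence can be tested, $O(N\log N)$ tests suffice and $k$ need not be known. Both query bounds are optimal: for each $2\le k\le N/2$, a deterministic algorithm needs $\Omega(N\log N)$ queries, even if it knows $k$ and may ask for the exact sign of any linear combination of joint entropies.
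\end{abstract}

\section{Introduction}
Suppose that $N$ signals are recorded together, and we wish to split them into as many mutually independent groups as possible. The customary approach is to measure the dependence within each pair and to cluster the resulting matrix. In general this fails. If several fair bits are conditioned to have an even sum, then the bits in every proper subset remain independent, although all of them belong to one cluster. An algorithm must therefore examine large subsets, and there are exponentially many to choose from.

A second difficulty appears when the signals are only assumed to be stationary ergodic. Frequencies then converge at no guaranteed speed, so a small estimate cannot be declared to be zero. Indeed, there is no consistent test of independence for such processes \cite{Yao26}, and thus no way of telling one cluster from two.

For a different problem, that of grouping samples with equal distributions, Ryabko \cite{R10} found a way around the absence of rates. A weighted sum over all block lengths and quantizations can be estimated consistently. If the number $k$ of clusters is known, a counting argument shows that the largest of certain such sums is positive. An algorithm that always selects the largest estimate is then eventually right, and it never has to decide whether anything equals zero. This is the idea on which the present work is built.

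Independence clustering itself was formulated in \cite{R17}. When the distribution is available through an oracle that compares mutual informations, the algorithm given there makes at most $2kN^2$ calls. It relies on recognizing equalities, so it does not carry over to stationary ergodic samples. For these, with $k$ known, \cite{R17} gives an algorithm of complexity $O(N^{2k})$. That paper leaves open the complexity of the problem in both settings, asking for better upper bounds and for lower bounds. As a model of the stationary setting it proposes a {\em fickle} oracle, which compares two informations but may answer arbitrarily when they are equal.

We show that the answer is $N\log N$ in both settings. For stationary ergodic samples of length $n$ and known $k$, there is a strongly consistent algorithm that makes $O(N\log N)$ comparisons of empirical conditional informations (Theorem~\ref{th:known}). Its running time is $O(nN\log N)$, up to a factor that may grow with $n$ as slowly as we please. Thus it uses fewer estimates than there are entries in a pairwise matrix. With an exact oracle, or with i.i.d.\ samples, $O(N\log N)$ tests of plain independence suffice and $k$ is not needed (Theorem~\ref{th:unknown}). A matching lower bound holds for deterministic algorithms, already for $k=2$, where the output consists of only $N$ bits (Theorem~\ref{th:lower}).

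The main algorithm starts from singletons and merges groups. While there are more than $k$ groups, one of them is an incomplete cluster. Hence the group that shares the most information with all the others is incomplete. Divide the other groups into two halves. The chain rule splits this information into two terms, and the larger term is positive. Following the larger term about $\log N$ times leads to a single group, which must lie in the same cluster as the first.

Several earlier results are close to ours. Entropy is submodular, and the components of a submodular function can be found from $O(N^2)$ exact values \cite{BCT85}. Queyranne's algorithm \cite{Q98} finds the least dependent bipartition with $O(N^3)$ evaluations, and Rizzi's version \cite{Rizzi00} needs only comparisons. Splitting repeatedly, as in \cite{NJB05}, would bring the stationary problem down to $O(kN^3)$ estimates. For graphs, Harvey \cite{H08} tests connectivity by bisection with $O(N\log N)$ exact cut queries; our Algorithm~2 adapts this search to dependence that need not be pairwise. Our lower bound uses the rank argument of Hajnal, Maass and Tur\'an \cite{HMT88}, which was applied to cut queries in \cite{H08}. What we add is a family of distributions on which the argument loses no logarithmic factor and survives the promise of exactly $k$ clusters.

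One variant is not settled completely. If the fickle oracle is restricted to {\em unconditional} informations, as it is in \cite{R17}, we obtain $O(N^2\log N)$ calls for every $k$ (Theorem~\ref{th:fickle}), which does not meet the lower bound. This restriction plays no role when one works with samples, since the conditional quantities are estimated just as well.

\section{Preliminaries}
Let $V=\{1,\dots,N\}$, $N\ge2$. Logarithms are binary, and $d:=\lceil\log N\rceil$. For each $i\in V$ there is a process $X^i_1,X^i_2,\dots$ with values in $[0,1)$. Real-valued processes are reduced to this case by a strictly increasing map, which does not affect independence. The processes are {\em jointly stationary ergodic} if the vector process $(X^1_t,\dots,X^N_t)$ is stationary ergodic. The only consequence we use is that the frequency of each event determined by a finite block converges almost surely to its probability.

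Subsets of $V$ are called independent if the corresponding collections of processes are. For $S\subset V$ define the quantized blocks
$$
Q^S_{m,t}:=\big(\lfloor m!\,X^i_s\rfloor:\ i\in S,\ t\le s<t+m\big).
$$
Write $h$ for Shannon entropy. The following is a version of the sum-information of \cite{R17}, which in turn follows the weighting used in \cite{R10}.

\begin{definition}[sum-entropy]
For $S\subset V$ let
$$
H(S):=\sum_{m=1}^\infty 2^{-m}h(Q^S_{m,1}).
$$
For disjoint $A,B,Z\subset V$ let
\begin{multline*}
I(A;B|Z):=H(A\cup Z)+H(B\cup Z)\\-H(A\cup B\cup Z)-H(Z).
\end{multline*}
Put $I(A;B):=I(A;B|\emptyset)$ and $c(A):=I(A;V\setminus A)$.
\end{definition}

The series converges, since $h(Q^S_{m,1})\le Nm\log m!$. As $m$ grows, the $\sigma$-algebras generated by $Q^S_{m,1}$ increase to the one generated by the processes in $S$. Therefore $I(A;B)=0$ if and only if $A$ and $B$ are independent.

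The same formulas define $I$ and $c$ for any set function $H$ with $H(\emptyset)=0$. Such a function is {\em submodular} if all $I(A;B|Z)$ are non-negative, as they are for the sum-entropy. The chain rule
\begin{equation}\label{eq:chain}
I(A;B\cup C|Z)=I(A;B|Z)+I(A;C|Z\cup B)
\end{equation}
is an identity. If $H$ is submodular, $G\subset U$, $Y\subset V\setminus U$, and $Z$ is disjoint from $G\cup Y$, then
\begin{equation}\label{eq:cross}
I(G;Y|Z)\le I(U;Y|Z\setminus U)\le c(U).
\end{equation}
For the first inequality, expand $U$ by the chain rule in the order $Z\cap U$, $G$, the rest. For the second, expand $V\setminus U$ in the order $Z\setminus U$, $Y$, the rest.

The data are the samples $\x_i=(X^i_1,\dots,X^i_n)$, $i\in V$. Fix any integers $m_n\to\infty$ with $m_n!\le n$. Let $\hat h_m(S)$ be the entropy of the empirical distribution of $Q^S_{m,t}$, $t=1,\dots,n-m+1$, and set
$$
\hat H(S):=\sum_{m=1}^{m_n}2^{-m}\hat h_m(S).
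$$
Define $\hat I$ and $\hat c$ from $\hat H$ as above.

\begin{lemma}[properties of $\hat H$]\label{l:est}
The function $\hat H$ is submodular. If the processes are jointly stationary ergodic, then almost surely $\hat H(S)\to H(S)$ for all $S\subset V$.
\end{lemma}
\begin{proof}
For fixed $m$, the empirical distributions for the various $S$ are marginals of the one for $V$. So each $\hat h_m$ is submodular, and hence so is $\hat H$. Since $Q^S_{m,t}$ takes finitely many values, the ergodic theorem gives $\hat h_m(S)\to h(Q^S_{m,1})$ almost surely, for all $m$ and $S$. The $m$th term of the series is at most $2^{-m}Nm\log m!$, which is summable, so dominated convergence applies.
\end{proof}

\section{Main results}
If two partitions of $V$ each consist of mutually independent sets, then so does their common refinement. There is thus a unique finest such partition $\{U_1,\dots,U_k\}$. We call it the {\em target clustering} and its elements {\em clusters}. A set is independent of its complement exactly when it is a union of clusters. In particular,
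\begin{equation}\label{eq:gap}
c(U_j)=0,\qquad c(G)>0\ \text{ for }\emptyset\ne G\subsetneq U_j.
\end{equation}

\begin{definition}[consistency]
An algorithm is strongly consistent for a class of distributions if, under each of them, it almost surely returns the target clustering for all sufficiently large $n$.
\end{definition}

\subsection{Known number of clusters}
Algorithm~\ref{alg:1} maintains a partition of $V$ into {\em groups}. The groups are stored at the leaves of a fixed binary tree with $N$ leaves and depth $d$; a leaf holds one group or is empty. For a node $v$, let $S_v$ be the union of the groups currently stored below it. In each round one group is taken out of the tree, is sent down from the root, and is merged with the group it arrives at.

\begin{algorithm}
\caption{Merging by bisection}
\label{alg:1}
\begin{algorithmic}
\STATE INPUT: $k$ and the samples $\x_1,\dots,\x_N$.
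\STATE Store the group $\{i\}$ at leaf $i$, for each $i\in V$.
\FOR{$r:=1$ to $N-k$}
\STATE $G:=$ a group with the largest $\hat c(G)$
\STATE Empty the leaf of $G$; $v:=$ root; $Z:=\emptyset$
\WHILE{$v$ has children $a,b$}
\IF{one of $S_a,S_b$ is empty}
\STATE $v:=$ the other child
\ELSIF{$\hat I(G;S_a|Z)\ge\hat I(G;S_b|Z\cup S_a)$}
\STATE $v:=a$
\ELSE
\STATE $Z:=Z\cup S_a$; $v:=b$
\ENDIF
\ENDWHILE
\STATE Merge $G$ into the group at $v$
\ENDFOR
\STATE OUTPUT: the $k$ groups.
\end{algorithmic}
\end{algorithm}

In the running time, arithmetic operations, integer parts and logarithms have unit cost.

\begin{proposition}[cost of Algorithm~\ref{alg:1}]\label{p:cost}
On every input, Algorithm~\ref{alg:1} can be carried out with at most $N+3(N-k)d$ comparisons of values of $\hat I$, with $O(N\log N)$ evaluations of $\hat H$, and in time $O\big(nNm_n(m_n+\log N)\big)$.
\end{proposition}
\begin{proof}
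At each node keep a group that has the largest $\hat c$ among those below it. Initially this takes $N-1$ comparisons. A round changes two leaves, and the values of $\hat c$ at the other leaves stay the same. So the update takes at most $2d$ comparisons, and the descent at most $d$ more.

Represent a set $S$ by its {\em code}. This consists, for each $m\le m_n$, of an array of integers from $\{1,\dots,n\}$ whose entries at $t$ and $t'$ agree if and only if $Q^S_{m,t}=Q^S_{m,t'}$. Since $m_n!\le n$, radix sort produces the code of a singleton in time $O(nm_n^2)$. From the codes of $S$ and $S'$, radix sort of pairs gives the code of $S\cup S'$ in time $O(nm_n)$. In the same time, $\hat H(S)$ is computed from the code of $S$ by counting.

Keep the code of $S_v$ at each node $v$. This takes $O(N)$ unions at the start and $O(d)$ unions per round. The complement of a stored group is the union of at most $d$ sets $S_v$, so each value of $\hat c$ takes $O(d)$ unions and three entropies; fewer than $2N$ such values are needed. A step of the descent takes a bounded number of unions and entropies, given the codes of $G$ and $Z$. Altogether there are $O(Nd)$ operations of cost $O(nm_n)$.
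\end{proof}

Correctness rests on a deterministic statement, in which the clusters need only be approximately independent.

\begin{lemma}[recovery under a gap]\label{l:gap}
Let Algorithm~\ref{alg:1} be run with any submodular function $H$ in place of $\hat H$, and with ties in comparisons resolved arbitrarily. Let $\{U_1,\dots,U_k\}$ be a partition of $V$ with $k<N$, and put
$$
\eta:=\max_j c(U_j),\qquad \gamma:=\min_j\min_{\emptyset\ne G\subsetneq U_j}c(G).
$$
If $\gamma>2N\eta$, then the output is $\{U_1,\dots,U_k\}$.
\end{lemma}
\begin{proof}
We show by induction that every group is contained in some $U_j$. This suffices, since at the end there are exactly $k$ groups. The claim is clear for singletons.

At the beginning of a round there are more than $k$ groups, so one of them is a proper subset of some $U_j$. The selected group therefore has $c(G)\ge\gamma$. During the descent the sets $G$, $S_v$ and $Z$ are disjoint. Consider the quantity $I(G;S_v|Z)$. At the root it equals $c(G)$. A step with an empty child does not change it. At any other step, by~\eqref{eq:chain}, it is the sum of the two numbers being compared, and it is replaced by the larger one. Hence the descent ends at a group $Y$ with
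$$
I(G;Y|Z)\ge 2^{-d}\gamma\ge\gamma/(2N)>\eta.
$$
Let $G\subset U_j$. If $Y$ were contained in another element of the partition, then~\eqref{eq:cross} would give $I(G;Y|Z)\le c(U_j)\le\eta$. So $G\cup Y\subset U_j$.
\end{proof}

\begin{theorem}\label{th:known}
Given the correct number $k$ of clusters, Algorithm~\ref{alg:1} is strongly consistent for all jointly stationary ergodic distributions. It makes $O(N\log N)$ comparisons and evaluations of $\hat H$, and runs in time $O\big(nNm_n(m_n+\log N)\big)$. The constants do not depend on $k$, and $m_n$ may tend to infinity arbitrarily slowly.
\end{theorem}
\begin{proof}
The case $k=N$ is trivial. Otherwise, compute $\eta$ and $\gamma$ for the function $\hat H$ and the target clustering. By Lemma~\ref{l:est} and~\eqref{eq:gap}, almost surely the first tends to $0$ and the second to a positive number. Hence Lemma~\ref{l:gap} applies for all large $n$. The cost is given by Proposition~\ref{p:cost}.
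\end{proof}

\noindent{\bf Length of the samples.} Theorem~\ref{th:known} bounds the work done on the data, but not the amount of data needed. The latter can be exponential in $N$. A standard birthday argument shows that this is so for every algorithm, even when the data are i.i.d.\ and the dependence is strong.

\begin{proposition}\label{p:samples}
Let $N$ be even. For every algorithm and every $n$ there is a binary i.i.d.\ distribution with two clusters on which the algorithm succeeds with probability at most $n^22^{1-N/2}+o(1)$ as $N\to\infty$. For large $N$ it can be chosen so that every non-empty proper part of a cluster shares at least $1/3$ bit per observation with the rest of that cluster.
\end{proposition}
\begin{proof}
Let $M=N/2-1$. Choose a uniformly random partition of $V$ into halves, and independent uniformly random functions $f_1,f_2:\{0,1\}^M\to\{0,1\}$. In half $j$, the first $M$ variables are independent fair bits and the last one, $y$, is their image under $f_j$. The halves are generated independently.

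Split half $j$ into non-empty parts $A$ and $B$ with $y\in B$, and let $i\in A$. The information between the parts is the entropy of $y$ given the other variables of $B$. This is at least the entropy of $y$ given all arguments except $i$. The latter is the fraction of the $2^{M-1}$ pairs of inputs differing only at $i$ on which $f_j$ takes different values. By Hoeffding's inequality, with probability $1-o(1)$ this fraction is at least $1/3$ for all $i$ and $j$.

Given the partition, and averaging over $f_1,f_2$, the data can be coupled with independent fair bits so that they agree unless an input of some $f_j$ is repeated. A repetition has probability at most $n^22^{-M}$. So the algorithm finds the partition with probability at most $n^22^{-M}+2/\binom N{N/2}$. Conditioning on the event of the previous paragraph adds $o(1)$, and some realization attains at most the average.
\end{proof}

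\subsection{Unknown number of clusters}
Algorithm~\ref{alg:1} uses $k$ only to stop. If it is continued until one group remains, it produces $N$ nested partitions, and for all large $n$ the target clustering is among them. For general stationary ergodic data there is no consistent way of selecting it \cite{Yao26}. We now suppose that independence of two disjoint sets can be tested, and show that the same number of queries suffices without knowing $k$.

{\bf Algorithm~2} builds the clusters one at a time. Let $W$ be the set of indices not yet output, and start with $G=\{i\}$ for some $i\in W$. Write $W\setminus G=\{r_1,\dots,r_s\}$ and $R_j=\{r_1,\dots,r_j\}$, with $R_0=\emptyset$. If $G$ is independent of $R_s$, output $G$ and start the next cluster. Otherwise, find by bisection an index $j$ such that $G$ is independent of $R_{j-1}$ but not of $R_j$, add $r_j$ to $G$, and repeat.

\begin{theorem}\label{th:unknown}
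Algorithm~2 makes at most $N+(N-k)d$ independence tests and returns the target clustering, provided the tests are answered correctly. With a suitable test it is strongly consistent for all i.i.d.\ sequences of vectors $(X^1_t,\dots,X^N_t)$, with $k$ unknown.
\end{theorem}
\begin{proof}
Suppose that $W$ is a union of clusters and that $G$ lies in a cluster $U$. When $r_j$ is added,
$$
I(G;\{r_j\}|R_{j-1})=I(G;R_j)-I(G;R_{j-1})>0,
$$
so $r_j\in U$ by~\eqref{eq:cross} and~\eqref{eq:gap}. When $G$ is output, the sets $G$, $W\setminus G$ and $V\setminus W$ are mutually independent, so $G=U$. One test against $R_s$ is made each time an index enters $G$, which gives $N$ tests. There are $N-k$ bisections, of at most $d$ tests each.

Gretton and Gy\"orfi \cite{GG10} give a test of independence of two random vectors which, for i.i.d.\ observations from any joint distribution, almost surely errs for only finitely many $n$. There are finitely many pairs of subsets of $V$, so for large $n$ this test is right on all of them.
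\end{proof}

Unlike the i.i.d.\ result of \cite{R17}, this one does not require densities.

\subsection{Number of oracle calls}
For the lower bound we give the algorithm more than either of the above uses. The {\em sign oracle} receives real numbers $(\lambda_S)_{S\subset V}$ and reports whether $\sum_S\lambda_SH(S)$ is positive, negative or zero. One call to it can simulate an independence test or a comparison of two informations, conditional or not, exact or fickle. Let $B_M$ be the number of partitions of an $M$-element set.

\begin{theorem}[lower bound]\label{th:lower}
Let $2\le k<N$. Suppose that a deterministic algorithm finds the target clustering of every finite-valued i.i.d.\ distribution with exactly $k$ clusters, using at most $T$ calls to the sign oracle. Then
$$
T\ge\log_5 B_{N-k+2}-1.
$$
The same holds if $H(S)$ is replaced by the entropy of one observation of the variables in $S$.
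\end{theorem}
\begin{proof}
The plan is to encode graphs as distributions, with weights so unequal that each query is decided by a single edge. The algorithm will then be shown to decide connectivity of all graphs, including those that violate the promise.

The two versions of the statement are proved together. An alphabet of size $a\ge2$ can be placed at the points $j/a!$, $0\le j<a$. The quantization is constant on these points for $m<a$ and injective for $m\ge a$. For i.i.d.\ data, $H$ is then a positive multiple of the entropy of one observation. So we may let $H$ denote the latter.

{\em The tree.} Let $M=N-k+2$ and $K=\{1,\dots,M\}$. View the algorithm as a ternary decision tree of depth at most $T$; a branch on which it is undefined, or would run longer, ends in a leaf without output. At each leaf whose output divides $K$ into at least two parts, choose one part $S$ and append a query for the sign of $I(S;K\setminus S)$. The resulting tree is finite and has depth at most $T+1$.

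{\em The distributions.} Take two copies of each edge of the complete graph on $K$. List them as $e_1,\dots,e_L$, with all first copies before all second copies. Let $\xi_1,\dots,\xi_L$ be independent bits with $h(\xi_j)=\epsilon^j$, where $0<\epsilon<1$. For a set $E$ of edges, let variable $i\in K$ be the tuple of those $\xi_j$ for which $e_j\in E$ is incident to $i$. Let the remaining $k-2$ variables be constant. Then
$$
H(S)=\sum_{j:\ e_j\in E,\ e_j\cap S\ne\emptyset}\epsilon^j,
$$
and $I(A;B)$ is the total weight of the edges of $E$ between $A$ and $B$. The clusters are the components of $(K,E)$ and $k-2$ singletons. So the promise holds exactly when $(K,E)$ has two components.

Each query takes the form $\sum_{e_j\in E}a_j\epsilon^j$, where the $a_j$ depend on neither $E$ nor $\epsilon$. Call the first $e_j\in E$ with $a_j\ne0$ the {\em deciding edge} of $E$. The tree has finitely many queries, so we can fix $\epsilon$ so small that each answer is the sign of the coefficient of the deciding edge. If there is no such edge, the answer is zero.

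{\em The leaf determines connectivity.} Suppose that a connected $E$ and a disconnected $E'$ reach the same leaf. Put
$$
E_j:=E'\cup\big(E\cap\{e_1,\dots,e_j\}\big),\quad 0\le j\le L.
$$
Consider a query on the path to this leaf. If $E_j$ has no deciding edge, then neither has $E'$. If its deciding edge lies in $E'$, it is the deciding edge of $E'$. Otherwise it is the deciding edge of $E$, because $E_j$ contains all earlier edges of $E$. In each case $E_j$ receives the answer common to $E$ and $E'$. Thus all $E_j$ reach the same leaf.

Now $E_0$ is disconnected, $E_L$ is connected, and each step lowers the number of components by at most one. So some $E_j$ has exactly two components. On it the algorithm is correct, hence the appended query is present and is answered by zero. On the connected graph $E$ the answer to this query is positive, which is a contradiction.

{\em Counting.} For partitions $P,Q$ of $K$, let $E(P,Q)$ consist of the first copies of the edges inside blocks of $P$ and the second copies of the edges inside blocks of $Q$. Let $C(P,Q)$ be $1$ if this graph is connected and $0$ otherwise.

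For a given query there are five cases. The edges coming from $P$ alone give a positive answer, or a negative one; or they give zero, and the edges coming from $Q$ give one of three answers. The case determines the answer. Each case is a condition on $P$ together with a condition on $Q$, so the pairs $(P,Q)$ with a given sequence of cases form a product set. There are at most $5^{T+1}$ such sets, and $C$ is constant on each by the previous step. Hence the matrix $C$ has rank at most $5^{T+1}$.

On the other hand, $C$ is non-singular \cite{DW75,HMT88}; we recall why. Order the partitions by refinement, with the one-block partition $\hat1$ on top, and let $\mu$ be the M\"obius function. The graph $E(P,Q)$ is connected if and only if $P\vee Q=\hat1$, so
$$
C(P,Q)=\sum_{R\ge P,\ R\ge Q}\mu(R,\hat1).
$$
Thus $C=FDF^\top$, where $F(P,R)=1_{\{P\le R\}}$ is triangular with unit diagonal in a suitable ordering, and $D$ is diagonal with entries $\mu(R,\hat1)$. If $R$ has $b$ blocks, then $\mu(R,\hat1)=(-1)^{b-1}(b-1)!\ne0$. Therefore $B_M\le5^{T+1}$.
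\end{proof}

\begin{corollary}\label{c:tight}
Uniformly over $2\le k\le N/2$, the deterministic query complexity of independence clustering is $\Theta(N\log N)$ in each of the following cases:

(i) the oracle tests independence, or compares two mutual informations exactly, and $k$ is known or unknown;

(ii) the oracle compares two values $I(A;B|Z)$, answering arbitrarily in case of equality, and $k$ is known.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower} and $B_M\ge\lfloor M/2\rfloor!$. The upper bound in (i) is Theorem~\ref{th:unknown}. For (ii), run Algorithm~\ref{alg:1} with $H$, and apply Proposition~\ref{p:cost} and Lemma~\ref{l:gap} with $\eta=0$.
\end{proof}

It remains to consider the fickle oracle that compares only unconditional informations. The descent of Algorithm~\ref{alg:1} is then unavailable. We use the knowledge of $k$ in the opposite direction: as long as there are too few parts, the {\em smallest} of certain informations must be zero.

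{\bf Algorithm~3} maintains a rooted forest on $V$. Let $T_u$ consist of $u$ and its descendants. The {\em key} of a vertex $u$ with parent $p$ is $I(T_u;T_p\setminus T_u)$. Start with the path in which the parent of $u$ is $u+1$. While there are fewer than $k$ trees, take a non-root vertex $u$ with the smallest key, detach it from its parent $p$, and attach it to the parent of $p$; if $p$ is a root, make $u$ a root. Output the vertex sets of the trees.

\begin{theorem}\label{th:fickle}
Given $k$, Algorithm~3 finds the target clustering with $O(N^2\log N)$ comparisons of unconditional informations, however ties are answered.
\end{theorem}
\begin{proof}
We maintain the following invariant: for each vertex, the sets $T_u$ over its children $u$ are mutually independent, and so are the sets $T_u$ over the roots. For the initial path this is trivial.

First we show that if all keys are positive, then every $T_p$ lies in one cluster. By induction this holds for the children of $p$. Suppose that a child $u$ has $T_u\subset U$ for a cluster $U$ that does not contain $p$. Then $T_p\cap U$ is a union of sets $T_{u'}$ over children $u'$ of $p$. These sets are mutually independent, and their union is independent of $T_p\setminus U$. So $T_u$ is independent of $T_p\setminus T_u$, and the key of $u$ is zero, a contradiction.

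Consequently, while there are fewer than $k$ trees, the smallest key is zero. The step then splits $T_p$ into two independent sets, $T_u$ and $T_p\setminus T_u$, which take its place in a mutually independent family. Also, $p$ loses a child. So the invariant is preserved. At termination we have $k$ mutually independent non-empty sets covering $V$, and these must be the clusters.

A parent always has a larger index than its child. Each step increases the index of the parent of $u$ or makes $u$ a root, so there are at most $N(N-1)/2$ steps. A step can change the keys of $u$ and $p$ only. Indeed, the other children of $p$ keep their values because $T_u$ is independent of $T_p\setminus T_u$, and the remaining keys involve the same sets as before. A tournament tree therefore maintains a smallest key with $O(\log N)$ comparisons per step. Its winner is a minimum whatever the answers to ties.
\end{proof}

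\section{Conclusion}
Mutual independence cannot be read from pairs, and for stationary ergodic processes it cannot be tested at all. Nevertheless, once the number of clusters is known, they can be found with $O(N\log N)$ comparisons. Up to a constant factor, this is what a deterministic algorithm needs even when its comparisons are made on the true distribution. The algorithms use only submodularity, so they also find the components of other submodular functions, such as the rank function of a matroid.

Some questions remain. For the fickle oracle restricted to unconditional informations, the complexity lies between $N\log N$ and $N^2\log N$. Theorem~\ref{th:lower} does not cover randomized algorithms, nor does it bound the number of entropies that must be evaluated when their numerical values can be used freely. Finally, in view of Proposition~\ref{p:samples}, it would be useful to find natural conditions on the clusters under which samples of polynomial length suffice and the running time stays nearly linear.

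\end{document}
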